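# Discrete Diffusion Models are Minimax Optimal Under Every Support Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized discrete diffusion models are known to estimate a distribution supported on $l$ sequences of $[K]^d$ at the Kullback–Leibler rate $l\log(eK^d/l)/n$. This rate is linear in the sequence length $d$, and it is optimal, up to constants, when nothing else is known about the support. We determine the minimax rate for every family of supports, at every sample size, both in expectation and in deviation, and we show that masked and uniform diffusion attain it. The rate is governed by a combinatorial quantity that we call the exchange dimension. We also give a closed-form score, with no tuning parameter, that adapts to the Hamming geometry of the support. On connected supports its risk is of order $l\log(dK)/n$, whereas uniform label smoothing stays linear in $d$. On the unstructured sparse class, the same score attains the exact asymptotic minimax constants.

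## 1 Introduction

A discrete diffusion model generates a sequence by undoing a random corruption of its tokens (Austin et al., 2021; Lou et al., 2024). The two usual corruptions either mask a token or resample it uniformly. We ask how accurately such a model can be learned from $n$ samples, in Kullback–Leibler (KL) divergence, when the support of the data is small and structured.

In Euclidean space, diffusion models are nearly minimax optimal (Oko et al., 2023), and their rates adapt to manifold structure (Azangulov et al., 2024). Blunda, Farghly, Şimşekli and Durmus (2026) proved a discrete analogue. For laws supported on $l$ of the $M:=K^d$ sequences, they obtain the minimax rate $l\log(eM/l)/n$ with either corruption. Their regularizer gives the same weight to all unseen sequences. Each new sequence therefore costs about $d\log K$ nats, even if it differs from a training sequence in one token.

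We let the regularizer depend on the data. Given pseudo-counts $b:[K]^d\to(0,\infty)$, the regularized score-entropy loss is minimized by the score of

$$\hat\mu_b(x):=\frac{N_n(x)+b(x)}{n+\gamma},\qquad \gamma:=\sum_x b(x), \tag{1}$$

where $N_n(x)$ counts the occurrences of $x$ in the sample. Blunda et al. take $b$ constant in $x$. We show that a good choice of $b$ comes down to a combinatorial problem: guessing one removed element of a support from the others.

Our results are the following.

- For every family $\mathcal F$ of supports, the minimax risk is of order $\Xi_n(\mathcal F)/n$, where $\Xi_n$ is the exchange dimension. We also find the minimax rate at every confidence level $1-\delta\ge 1-e^{-2}$ (Theorem 2). The minimax result of Blunda et al. is the case of all sets of size at most $l$. One estimator can adapt to countably many families and to mass outside the support (Theorem 3).
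- If the support is spanned by a tree with average Hamming edge length $r$, the minimax risk is of order $lr\log(2edK/r)/n$. An explicit score attains it without knowing $l$ or $r$. For $r=1$, the dependence on the length drops from $d$ to $\log d$, which no constant pseudo-count can achieve (Theorem 4).
- On the unstructured class, the minimax risk is asymptotic to $l\log(M/l)/(en)$. We also find the exact constant of the minimax quantile when $\log(1/\delta)$ grows at most proportionally to $l$. The same score attains both (Theorem 5).
- All of this holds for uniform diffusion, with half the noise horizon required by Blunda et al. (Theorem 6).

**Relation to previous work.** The sparse rate is due to Mourtada (2026), whose deviation bounds for additive smoothing we use. Yoon and Chakraborty (2026) reach it up to a factor $\log n$ with an early-stopped uniform diffusion. They also treat neural scores and time discretization, which we do not. The bounds in these works do not depend on how the support is arranged. Kumar and Deb (2026) and Wu and Cai (2026) study graphical and latent structure, which constrain the probabilities themselves.

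The exchange dimension is modeled on the one-inclusion graphs of Haussler et al. (1994), and our peeling construction on the hypergraph orientations of Daniely and Shalev-Shwartz (2014). Fogel and Feder (2025) study leave-one-out prediction under log-loss. Our passage from leave-one-out bounds to deviation bounds is the forward and reverse martingale argument of Aden-Ali et al. (2023). Theorem 3 uses progressive mixtures (Yang and Barron, 1999; Catoni, 2004).

Our explicit estimator combines the kernel of Aitchison and Aitken (1976) with the smoothing level of Witten and Bell (1991). The constant $1/e$ is known for the expected missing mass (Berend and Kontorovich, 2012) and for sparse Poisson means (Yano et al., 2021). Theorem 5(i) is a finite-sample multinomial counterpart of the latter result. We know of no earlier version of Theorem 5(ii).

**Notation.** We write $\mathcal X_0:=[K]^d$ with $K\ge2$, $d_H$ for the Hamming distance, and $V_d(r)$ for the size of a Hamming ball of radius $r$. We abbreviate $S\setminus\{x\}$ to $S\setminus x$ and set $\log_+:=\max\{\log,0\}$. The letter $C$ and the constants in $\lesssim$ and $\asymp$ are universal.

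## 2 Preliminaries

We observe $X_1,\dots,X_n$ drawn independently from a law $\mu$ on $\mathcal X_0$, with $n\ge2$, and $X_{n+1}$ denotes a further independent draw. Among the first $m$ draws, $N_m(x)$ is the count of $x$, $O_m$ is the set of observed sequences, and $D_m:=|O_m|$. The effective support size $k_{\rm eff}:=\sum_x\min\{1,n\mu(x)\}$ satisfies

$$1\le\mathbb E D_n\le k_{\rm eff}\le\min\{n,|\operatorname{supp}\mu|\}.$$

**Forward process.** Tokens are corrupted independently at an integrable rate $\sigma_t$ on $[0,T]$. Let $\bar\sigma_t:=\int_0^t\sigma$, assumed positive for $t>0$, and let $\alpha_t:=e^{-\bar\sigma_t}$. At time $t$ a token is kept with probability $\alpha_t$, and otherwise it is masked or resampled uniformly. We write $P_t(y,x)$ for the probability of going from $x$ to $y$, $Q_t(y,x)$ for the corresponding jump rate, and $\rho_t:=P_t\rho$.

**Reverse process.** Given a score $s$, the sampler runs from time $T$ down to $0$ and jumps from $y$ to $x$ at rate $s(x,y,t)Q_t(y,x)$. It starts from the fully masked state for masked diffusion, and from the uniform law for uniform diffusion. Its limiting law as $t\downarrow0$ is denoted by $\hat\nu$.

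**Score-entropy loss.** Up to a term free of $s$, the loss of Lou et al. (2024) for a clean law $\rho$ is

$$\mathcal L^\rho_t(s):=\sum_y\sum_{x\ne y}Q_t(y,x)\big(\rho_t(y)\,s(x,y,t)-\rho_t(x)\log s(x,y,t)\big).$$

**Support families and minimax risks.** A *support family* $\mathcal F$ is a collection of subsets of $\mathcal X_0$ that is closed under taking subsets and has a member of size at least two. Its members of size $k$ form $\mathcal F_k$. The minimax risk is

$$R_n(\mathcal F):=\inf_{\hat\nu}\ \sup_{\operatorname{supp}\mu\in\mathcal F}\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu),$$

where the infimum runs over all maps from samples to laws. The minimax quantile $R_{n,\delta}(\mathcal F)$ is the infimum of the $v$ for which some estimator satisfies $\mathbb P(\mathrm{KL}(\mu\mid\hat\nu)>v)\le\delta$ whenever $\operatorname{supp}\mu\in\mathcal F$. Throughout, $\lambda:=\log(1/\delta)\ge2$.

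Let $\mathcal S_l$ be the family of all sets of size at most $l$. For $n,M\ge110$, $2\le l\le\min\{n,M/55\}$ and $\lambda<\min\{n/6,M\}$, Mourtada and Blunda et al. obtain the rates

$$R_n(\mathcal S_l)\asymp\frac{l\log(eM/l)}n,\qquad R_{n,\delta}(\mathcal S_l)\asymp\frac{l\log(eM/l)+\lambda\log M}{n}. \tag{2}$$

Their upper and lower constants are several orders of magnitude apart.

## 3 Rates for masked diffusion

We first identify the law generated by a regularized score and bound its error for an arbitrary $\mu$. We then turn to minimax statements. All proofs are in the appendix.

### 3.1 Data-dependent smoothing of the score

For positive pseudo-counts $b$, consider the objective

$$\frac{n}{n+\gamma}\,\mathcal L_t^{N_n/n}(s)+\frac{\gamma}{n+\gamma}\,\mathcal L_t^{b/\gamma}(s). \tag{3}$$

It amounts to training on the sample augmented with draws from $b/\gamma$.

**Lemma 1.** *For either corruption, (3) is minimized by $\hat s(x,y,t)=P_t\hat\mu_b(x)/P_t\hat\mu_b(y)$, uniquely where $Q_t(y,x)>0$. The masked sampler driven by $\hat s$ has terminal law $\hat\nu=\hat\mu_b$.*

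Our main example is the following. Let $G_j(\cdot,z)$ be the law obtained from $z$ by resampling each token uniformly with probability $j/d$, and set

$$b^\star(x):=\frac{D_n}M+\sum_{z\in O_n}\sum_{j=0}^d2^{-j}G_j(x,z). \tag{4}$$

Thus the augmentation consists of uniform sequences and of copies of the distinct training sequences, corrupted at a random noise level. Its total mass is $\gamma\le3D_n$. We write $\hat\nu^\star$ for the resulting terminal law.

The entries of $P_tG_j$ are explicit in the numbers of matching and masked tokens. One evaluation of the score therefore takes $O(dD_n)$ operations.

### 3.2 Upper bounds

**Definition 1.** A *rule* assigns to each $O\subseteq\mathcal X_0$ with $1\le|O|\le n$ a function $q_O:\mathcal X_0\to[0,1]$ that equals $1$ on $O$. Its cost on a set $S$ with $2\le|S|\le n+1$, and its cost on the first $m\ge2$ draws, are

$$\mathcal C(S):=\sum_{x\in S}\log\frac1{q_{S\setminus x}(x)},\qquad \mathcal C_m:=\sum_{x:N_m(x)=1}\log\frac1{q_{O_m\setminus x}(x)}.$$

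One can read $q_O$ as a fractional list of guesses for further support points. We have $\mathcal C_m=0$ if $D_m=1$, and $\mathcal C_m\le\mathcal C(O_m)$ otherwise. Let

$$I:=\{m:n/2<m\le n\},\qquad \bar q:=\frac1{|I|}\sum_{m\in I}q_{O_{m-1}}.$$

**Theorem 1.** *Let $\mu$ be any law and $q$ any rule.*

*(i) If $b\ge q_{O_n}$, then*
$$\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\le\frac{\mathbb E\gamma}n+\frac{\mathbb E\,\mathcal C_{n+1}}{n+1}.$$

*(ii) Suppose that $q_O(x)\ge e^{-B}$ whenever $O\cup\{x\}\subseteq\operatorname{supp}\mu$, where $B>0$. With probability at least $1-\delta$, simultaneously for all $b\ge\bar q$,*
$$\mathrm{KL}(\mu\mid\hat\nu)\lesssim\frac{k_{\rm eff}+\gamma+\max_{m\in I}\mathcal C_m+\lambda(B+\log\lambda)}n.$$

To apply this to (4), let

$$\phi(r):=r\log\frac{2edK}r,\qquad\phi(0):=0.$$

This function is concave and increasing on $[0,2dK]$.

**Corollary 1.** *For every law $\mu$,*
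$$\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu^\star)\le\frac{3k_{\rm eff}}n+\mathbb E\min\Big\{\phi\big(d_H(X_{n+1},O_n)\big),\ \log\frac M{D_n}\Big\}.$$
*Moreover, on every sample, the loss of $\hat\nu^\star$ exceeds that of the adaptive estimator $b\equiv D_n/M$ of Blunda et al. by at most $2D_n/n$.*

The guarantees for that estimator thus carry over to $\hat\nu^\star$, up to constants. In addition, a new sequence is now charged according to its distance from the training set.

### 3.3 Support constraints and minimax bounds

**Definition 2.** For $\mathcal G\subseteq\mathcal F_k$ and $|O|=k-1$, let $\deg_{\mathcal G}(O)$ be the number of $x$ with $O\cup\{x\}\in\mathcal G$. For $S\in\mathcal G$, set
$$\xi_{\mathcal G}(S):=\sum_{x\in S}\log_+\frac{\deg_{\mathcal G}(S\setminus x)}{k}.$$
The *exchange dimension* of $\mathcal F$ is
$$\Xi_n(\mathcal F):=\max_{2\le k\le n+1}\ \max_{\emptyset\ne\mathcal G\subseteq\mathcal F_k}\Big\{k+\min_{S\in\mathcal G}\xi_{\mathcal G}(S)\Big\}.$$
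We also set $\mathcal N_z:=\{x:\{x,z\}\in\mathcal F\}$ and $\Delta(\mathcal F):=\max_z|\mathcal N_z|\ge2$.

The exchange dimension is large when, in some subfamily, the elements of every support can be replaced in many ways. When it is small, a cheap rule exists.

**Lemma 2.** *For every support family there is a rule such that*

- *$\sum_xq_O(x)\le5|O|$ for all $O$;*
- *$\mathcal C(S)\le2\,\Xi_n(\mathcal F)$ for all $S\in\mathcal F$ with $2\le|S|\le n+1$;*
- *$q_O(x)\ge\Delta(\mathcal F)^{-2}$ whenever $O\cup\{x\}\in\mathcal F$.*

Combining this with Theorem 1 and matching lower bounds gives our main result.

**Theorem 2.** *For every support family $\mathcal F$, every $n\ge2$ and every $\delta\in(0,e^{-2}]$,*
$$R_n(\mathcal F)\asymp\frac{\Xi_n(\mathcal F)}n,\qquad R_{n,\delta}(\mathcal F)\asymp\frac{\Xi_n(\mathcal F)+\min\{\lambda,n\}\log\Delta(\mathcal F)}n.$$
*Both rates are attained by the masked sampler trained with (3), for suitable pseudo-counts. A single choice serves in expectation and for all $\lambda\le\min\{n,\Delta(\mathcal F)\}$.*

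For $\mathcal S_l$ with $2\le l\le M$, the best choice of $\mathcal G$ is the collection of all $k$-sets, whose degrees equal $M-k+1$. Hence $\Xi_n\asymp k\log(eM/k)$ with $k=\min\{l,n+1\}$, and $\Delta=M$. This recovers (2) and extends it to all $n$, $M$, $l$ and $\lambda$.

Averaging over all supports of size at most $l$ in $\mathcal F$ gives the classical bound $(l+\log|\mathcal F|)/n$ in expectation (Yang and Barron, 1999; Catoni, 2004). That bound is not the minimax rate in general.

**Proposition 1.** *For every $l\ge2$ there are $d$ and a support family $\mathcal F\subseteq\mathcal S_l$ on $[2]^d$ such that $\Xi_n(\mathcal F)\le3d$ for all $n$, while $\log|\mathcal F|\gtrsim d\log l$.*

The family need not be known, and the constraint need not hold exactly.

**Theorem 3.** *Let $\mathcal F^{(1)},\mathcal F^{(2)},\dots$ be support families, with positive weights $w_j$ summing to one. There are pseudo-counts such that, for every law $\mu$,*
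$$\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\lesssim\inf_{j,\ S\in\mathcal F^{(j)}}\Big\{\frac{\Xi_n(\mathcal F^{(j)})+\log(1/w_j)}n+\mu(S^c)\log M\Big\}.$$

The estimators in Theorems 2 and 3 are not computationally efficient in general. The next two theorems concern the explicit choice (4).

### 3.4 Adaptation to Hamming geometry

The Hamming graph joins sequences that differ in one token. For an integer $1\le r\le d$, let $\mathcal T_{l,r}$ consist of the sets of size at most $l$ that lie in a connected subgraph with at most $r(l-1)$ edges. Then $\mathcal T_{l,d}=\mathcal S_l$, and $\mathcal T_{l,1}$ contains all connected sets of size at most $l$.

**Theorem 4.** *Let $2\le l\le\min\{n,K^{\lfloor d/2\rfloor}\}$ and $\bar r:=\min\{d,r(l-1)\}$. Then*
$$R_n(\mathcal T_{l,r})\asymp\frac{l\,\phi(r)}n,\qquad R_{n,\delta}(\mathcal T_{l,r})\asymp\frac{l\,\phi(r)+\min\{\lambda,n\}\,\phi(\bar r)}n.$$
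*The law $\hat\nu^\star$ attains the first rate, and it attains the second whenever $\lambda\le\min\{n,V_d(\bar r)\}$.*

*In contrast, any estimator that gives equal mass to all unseen sequences has worst-case risk over $\mathcal T_{l,1}$ at least*
$$\frac{l-1}{e(n+1)}\log\frac{M-l}l.$$

The last statement applies to the estimator of Blunda et al. with any data-dependent smoothing level. For $M\ge9$ its lower bound is of order $ld\log K/n$, while $\hat\nu^\star$ achieves $l\log(dK)/n$.

### 3.5 Exact constants under plain sparsity

For $\theta\in(0,1)$ and $\tau\ge0$, define

$$g(\theta):=\log\big(1+\theta(1-\theta)^{1/\theta-1}\big),\qquad\psi(\tau):=\inf_{0<\theta<1}\frac{\tau+g(\theta)}\theta.$$

**Theorem 5.** *(i) For $2\le l\le\min\{n,M\}$,*
$$\frac{l-1}{e(n+1)}\log\frac M{2el}\ \le\ R_n(\mathcal S_l)\ \le\sup_{|\operatorname{supp}\mu|\le l}\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu^\star)\ \le\ \frac l{en}\log\frac Ml+\frac{4l}n.$$
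*The two ends are asymptotically equivalent when $l\to\infty$ and $M/l\to\infty$.*

*(ii) Suppose that $l\to\infty$, $l/n\to0$, $\log l/\log M\to0$ and $\lambda/l\to\tau\in[0,\infty)$. Then*
$$R_{n,\delta}(\mathcal S_l)=(\psi(\tau)+o(1))\,\frac{l\log M}n,$$
*and $\hat\nu^\star$ attains this value, although it depends on neither $l$ nor $\delta$.*

Here $\psi(0)=1/e$ and $\tau\le\psi(\tau)\le\tau+\log2$.

## 4 Rates for uniform diffusion

The uniform sampler does not start from the law $P_T\hat\mu_b$, so its output differs from $\hat\mu_b$. We control the difference pointwise.

**Lemma 3.** *The uniform sampler driven by $\hat s$ satisfies, for all $x$,*
$$\hat\nu(x)\ge\big(1+(K-1)\alpha_T^2\big)^{-d}\,\hat\mu_b(x).$$

**Theorem 6.** *If $\bar\sigma_T\ge\frac12\log(dKn)$, every upper bound on the loss in Section 3 holds for uniform diffusion with an additional term $1/n$. In particular, uniform diffusion attains the rates and asymptotic constants of Theorems 2–5.*

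The corresponding condition in Blunda et al. is $\bar\sigma_T\ge\log(dKn)$.

## 5 Conclusion

With a data-dependent regularizer, masked and uniform diffusion are minimax optimal under any constraint on the support. Augmenting the sample with corrupted copies of itself is enough to adapt to Hamming geometry and to reach the exact constants under plain sparsity.

Theorem 2 also shows the limit of support assumptions. If supports of size $l\le n$ are allowed, the minimax risk is at least of order $l/n$, so further gains require assumptions on the probabilities. We have analyzed exact minimizers and exact sampling. Whether trained networks inherit these rates remains open.

## Appendix A. Background

**Lemma 4** (Mourtada, 2026, Theorems 1 and 3). *Consider $n$ independent draws from a law on $a\ge2$ letters, and let $2<u<n/6$. The add-$c$ estimator is $(N_n+c)/(n+ca)$. Each of the following holds with probability at least $1-4e^{-u}$.*

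*(a) For $c=1$, its KL loss is at most $C(a+u\log u)/n$.*

*(b) For $c=\max\{1,u/a\}$, its KL loss is at most $C(a+u\log a)/n$.*

Our upper bounds share the term

$$Z:=\sum_x\mu(x)\log\frac{n\mu(x)}{N_n(x)+1}.$$

**Lemma 5.** *We have $\mathbb EZ\le0$. For every $u>2$, with probability at least $1-5e^{-u}$, $nZ\le C(k_{\rm eff}+u\log u)$.*

*Proof.* The first claim follows from Jensen's inequality and the binomial bound $\mathbb E[1/(N_n(x)+1)]\le1/((n+1)\mu(x))$.

If $u\ge n/6$, the second claim follows from $Z\le\log n$. Otherwise, let $H:=\{x:n\mu(x)\ge1\}$. The terms of $Z$ outside $H$ are nonpositive, so we may assume $H\ne\emptyset$. Merge the complement of $H$ into one letter $*$, possibly of mass zero. The add-one estimator on $H\cup\{*\}$ has loss at least
$$Z+\mu(*)\log\frac{n\mu(*)}{N_n(*)+1}\ \ge\ Z-\frac{N_n(*)+1}n.$$
Both $|H|$ and $n\mu(*)$ are at most $k_{\rm eff}$. Since $\mathbb Ee^{N_n(*)}\le e^{2n\mu(*)}$, we have $N_n(*)\le2k_{\rm eff}+u$ with probability at least $1-e^{-u}$. Lemma 4(a) completes the proof. ∎

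The next lemma drives the lower bounds. If $\nu(U)=0$, we take $\nu(\cdot\mid U)$ to be uniform on $U$.

**Lemma 6.** *Let $J\subseteq U\subseteq\mathcal X_0$ with $\mu(U\setminus J)=0$. Let $\kappa>0$ and $h_x>0$ satisfy $\sum_{x\in J}h_x\,\nu(x\mid U)\le\kappa$. Then*
$$\mathrm{KL}(\mu\mid\nu)\ge\sum_{x\in J}\mu(x)\log(h_x/\kappa).$$

*Proof.* Assume that the divergence is finite. Let $f$ equal $h_x/\kappa$ on $J$, $0$ on $U\setminus J$, and $1$ outside $U$. Then $\sum_x\nu(x)f(x)\le1$, so Jensen's inequality gives $\sum_x\mu(x)\log\frac{\mu(x)}{\nu(x)f(x)}\ge0$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proofs of Sections 3.1 and 3.2

*Proof of Lemma 1.* The argument is that of Blunda et al., and uses only the positivity of $\hat\mu_b$. The loss is linear in the clean law, so (3) equals $\mathcal L_t^{\hat\mu_b}$. For $a,c>0$, the function $s\mapsto as-c\log s$ has the unique minimizer $c/a$. This identifies $\hat s$.

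The sampler therefore has the transition rates of the time reversal of the forward chain started from $\hat\mu_b$. From a state $y$, it returns the conditional law of the initial state given that the chain is at $y$ at time $T$. Being fully masked at time $T$ is independent of the initial state, so $\hat\nu=\hat\mu_b$. ∎

*Proof of Theorem 1.* If $0\le f\le\min\{b,1\}$, then $N_n+b\ge(N_n+1)f$. Hence

$$\mathrm{KL}(\mu\mid\hat\mu_b)\le Z+\frac\gamma n+\sum_x\mu(x)\log\frac1{f(x)}. \tag{5}$$

Let $\ell_m:=\log(1/q_{O_{m-1}}(X_m))$ and $\mathcal H_m:=\sigma(N_m,X_{m+1},\dots,X_{n+1})$. Given $\mathcal H_m$, we have $X_m=x$ with probability $N_m(x)/m$. Also, $\ell_m=0$ unless $N_m(X_m)=1$. Therefore

$$\mathbb E[\ell_m\mid\mathcal H_m]=\mathcal C_m/m. \tag{6}$$

For (i), take $f=q_{O_n}$ in (5). The last sum has expectation $\mathbb E\ell_{n+1}$, and we conclude by (6) and Lemma 5.

For (ii), let $u:=\lambda+2$, so that $7e^{-u}\le\delta$ and $u\le2\lambda$. Any random variable $Y\in[0,1]$ satisfies
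$$\mathbb Ee^{-Y}\le e^{-\mathbb EY/2},\qquad\mathbb Ee^Y\le e^{2\mathbb EY}.$$
Let $r_m:=\sum_x\mu(x)\log(1/q_{O_{m-1}}(x))$, the mean of $\ell_m$ given $X_1,\dots,X_{m-1}$. Applying the first inequality successively to the variables $\ell_m/B$ gives $\mathbb E\exp\big(\sum_{I}(r_m/2-\ell_m)/B\big)\le1$.

The fields $\mathcal H_m$ increase as $m$ decreases, and $\ell_m$ is $\mathcal H_{m-1}$-measurable. Applying the second inequality in this reverse order, together with (6), gives $\mathbb E\exp\big(\sum_I(\ell_m-2\mathcal C_m/m)/B\big)\le1$.

By Markov's inequality, with probability at least $1-2e^{-u}$,
$$\sum_Ir_m\le2\sum_I\ell_m+2Bu\le4\sum_I\frac{\mathcal C_m}m+4Bu.$$
We have $\sum_I1/m\le1$ and $|I|\ge n/2$. Convexity of $-\log$ then yields
$$\sum_x\mu(x)\log\frac1{\bar q(x)}\le\frac{8\max_I\mathcal C_m+8Bu}n.$$
Insert this and Lemma 5 into (5) with $f=\bar q$. None of the events involved depends on $b$. ∎

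*Proof of Corollary 1.* If $d_H(x,z)=j\ge1$, then
$$2^{-j}G_j(x,z)\ge\Big(\frac j{2dK}\Big)^j\Big(1-\frac jd\Big)^{d-j}\ge e^{-\phi(j)},$$
because $(1-j/d)^{d-j}\ge e^{-j}$. Also $G_0(z,z)=1$. Consider the rule

$$q^\star_O(x):=\max\big\{|O|/M,\ e^{-\phi(d_H(x,O))}\big\}. \tag{7}$$

It increases with $O$, so $b^\star\ge q^\star_{O_n}\ge\bar q^\star$. The first claim follows by taking expectations in (5) with $f=q^\star_{O_n}$. The second follows from $b^\star\ge D_n/M$ and $\log\frac{n+3D_n}{n+D_n}\le2D_n/n$. ∎

### B.2 Proofs of Section 3.3

We write $\Xi$ and $\Delta$ for $\Xi_n(\mathcal F)$ and $\Delta(\mathcal F)$.

*Proof of Lemma 2.* Fix $2\le k\le n+1$. Starting from $\mathcal G=\mathcal F_k$, repeatedly remove a set $S$ that minimizes $\xi_{\mathcal G}$, until nothing is left. Just before removing $S$, give each pair $(S\setminus x,x)$ with $x\in S$ the label $j=\deg_{\mathcal G}(S\setminus x)$.

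Fix $O$ of size $k-1$. Each removal of a set containing $O$ lowers $\deg_{\mathcal G}(O)$ by one, so the labels of the pairs $(O,x)$ are distinct positive integers. They are at most $\Delta$, since every extension of $O$ lies in $\mathcal N_z$ for any $z\in O$.

Let $q_O=1$ on $O$. Let $q_O(x)=\min\{1,(k/j)^2\}$ if $(O,x)$ has label $j$, and $q_O(x)=0$ for the remaining $x$. Then
$$\sum_xq_O(x)\le(k-1)+k+k^2\sum_{j>k}j^{-2}\le3k-1\le5|O|.$$
If $\mathcal G$ is the family from which $S$ was removed, then $\mathcal C(S)=2\xi_{\mathcal G}(S)=2\min_{\mathcal G}\xi_{\mathcal G}\le2\Xi$. The third claim follows from $j\le\Delta$. ∎

*Proof of Theorem 2, upper bounds.* Use the rule of Lemma 2 and
$$b:=q_{O_n}+\bar q+1/M,$$
so that $\gamma\le11D_n$. Both $D_n$ and $k_{\rm eff}$ are at most $\min\{n,|\operatorname{supp}\mu|\}\le\Xi$. Theorem 1(i) bounds the expected loss by $13\,\Xi/n$. If $\lambda\le\min\{n,\Delta\}$, Theorem 1(ii) with $B=2\log\Delta$ gives the deviation bound.

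For larger $\lambda$, let $u:=\lambda+2$ and add $\min\{u,n\}/\Delta$ to $b$ on $\mathcal N_{X_1}$. This set contains $\operatorname{supp}\mu$, and $\gamma$ grows by at most $\min\{u,n\}$. There are two cases.

- If $u\ge n/6$, then $\hat\mu_b\ge1/(78\Delta)$ on the support. The loss is at most $\log(78\Delta)$, which suffices because $\lambda\ge n/12$.
- If $u<n/6$, then $u>\Delta$. Fix an alphabet of $\Delta$ letters containing the support. The loss of $\hat\mu_b$ exceeds that of the add-$(u/\Delta)$ estimator on this alphabet by at most $\gamma/n$, and Lemma 4(b) applies. ∎

*Proof of Theorem 2, lower bounds.* Fix an estimator $\hat\nu$, an integer $2\le k\le n+1$ and a nonempty $\mathcal G\subseteq\mathcal F_k$. Let $\xi_*:=\min_{\mathcal G}\xi_{\mathcal G}$.

**Step 1: the exchange term.** Draw $S$ uniformly from $\mathcal G$ and $z$ uniformly from $S$. Let $\mu$ put mass $p:=1/(n+1)$ on each point of $S\setminus z$, and the remaining mass on $z$. Set
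$$\eta:=(1-p)^n\in[1/e,1/2],\qquad U:=\mathcal X_0\setminus(O_n\cup\{z\}),\qquad J:=S\cap U.$$
With $h_x:=\max\{1,\deg_{\mathcal G}(S\setminus x)/k\}$, define
$$Y:=\sum_{x\in J}\log h_x,\qquad W:=\frac1k\sum_{x\in J}\deg_{\mathcal G}(S\setminus x)\,\hat\nu(x\mid U).$$
Lemma 6 with $\kappa=1+W$ gives

$$\mathrm{KL}(\mu\mid\hat\nu)\ge p\big(Y-(k-1)\log(1+W)\big). \tag{8}$$

Given $S$, each of its points lies in $J$ with probability $\eta(k-1)/k$. Thus $\mathbb E[Y\mid S]=\eta\frac{k-1}k\xi_{\mathcal G}(S)$.

We claim that $\mathbb EW\le\eta$. Draw $x$ uniformly from $S\setminus z$, and let $O:=S\setminus x$. Given $(O,z)$, the point $x$ is uniform among the $\deg_{\mathcal G}(O)$ extensions of $O$. Given $(O,z,x)$, the event $\{x\in U\}$ has probability $\eta$, and the law of the sample conditioned on this event depends only on $(O,z)$. On this event, therefore, $x$ remains uniform among the extensions when we also condition on the sample. It follows that
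$$\mathbb EW=\frac{k-1}k\,\eta\;\mathbb E\Big[\sum_{x':\,O\cup\{x'\}\in\mathcal G}\hat\nu(x'\mid U)\ \Big|\ x\in U\Big]\le\eta.$$

Using $\log(1+W)\le W$ in (8), we record for later use that

$$R_n(\mathcal F)\ge p\eta(k-1)\,(\xi_*/k-1). \tag{9}$$

Next, $0\le Y\le\xi_{\mathcal G}(S)$ and $\mathbb E[Y\mid S]\ge0.18\,\xi_{\mathcal G}(S)$, so $\mathbb P(Y\ge0.02\,\xi_*)\ge0.16$. Also $\mathbb P(W>50)\le0.01$, and $\log51<4$. Since $0.15>e^{-2}\ge\delta$, (8) gives

$$R_{n,\delta}(\mathcal F)\ge\frac{\xi_*/50-4k}{n+1}. \tag{10}$$

**Step 2: the parametric term.** We use Assouad's method. Choose $k':=\lfloor k/2\rfloor$ disjoint pairs in a member of $\mathcal G$. Give the two points of pair $i$ the masses $(1\pm\omega_i\varepsilon)/(2k')$, where the $\omega_i$ are independent uniform signs and $\varepsilon^2:=k'/(8n)\le1/8$.

Flipping one sign changes the law of the sample by at most $4n\varepsilon^2/k'=1/2$ in KL divergence, hence by at most $1/2$ in total variation. Guess $\omega_i$ by comparing the two values of $\hat\nu$ on pair $i$. Each guess is wrong with probability at least $1/4$, so at least $k'/8$ guesses are wrong with probability at least $1/7>e^{-2}$.

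Each wrong guess contributes at least $\varepsilon/k'$ to $\|\mu-\hat\nu\|_1$. By Pinsker's inequality, $R_{n,\delta}\ge\varepsilon^2/128\gtrsim k/n$.

Together with (10), this gives $R_{n,\delta}\gtrsim(k+\xi_*)/n$, and so $R_{n,\delta}\gtrsim\Xi/n$. By Markov's inequality, $R_n\ge e^{-2}R_{n,e^{-2}}\gtrsim\Xi/n$.

**Step 3: the deviation term.** We adapt the two-point laws of Mourtada (2026, Lemma 1). Suppose that $\mathbb P(\mathrm{KL}(\mu\mid\hat\nu)>v)\le\delta$ on the whole class. Choose $z$ with $|\mathcal N_z|=\Delta$, and let $\nu$ be the output on the sample $(z,\dots,z)$. Taking for $\mu$ the point mass at $z$ shows that $1-\nu(z)\le v$. Hence some $x\in\mathcal N_z\setminus z$ has $\nu(x)\le v/(\Delta-1)$.

Now let $p:=\min\{\lambda,n\}/(2n)$, $\mu(x)=p$ and $\mu(z)=1-p$. The sample $(z,\dots,z)$ has probability $(1-p)^n\ge4^{-pn}>\delta$. Therefore
$$v\ge\mathrm{KL}(\mu\mid\nu)\ge p\log\frac{p(\Delta-1)}v-p.$$
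With $y:=v/p$, this reads $ye^{y+1}\ge\Delta-1\ge1$, which forces $y\ge1/4$. Since $ey\le e^y$, it also forces $e^{2y}\ge\Delta-1$. These two facts give $y\ge\frac14\log\Delta$, that is,
$$R_{n,\delta}\ge\frac{\min\{\lambda,n\}\log\Delta}{8n}.\qquad∎$$

*Proof of Proposition 1.* To each nonempty $A\subseteq[l]$, assign a block of
$$(|A|-1)!\,(l-|A|)!=l!\int_0^1y^{|A|-1}(1-y)^{l-|A|}\,dy$$
bits. The total number of bits is $l!\sum_{a\le l}1/a$. For $E\subseteq[l]$ of size $k$ and $i\in E$, the blocks with $A\cap E=\{i\}$ contain $l!\int_0^1(1-y)^{k-1}dy=l!/k$ bits.

For each assignment of the bits, let $x_i$ consist of the index $i$ in binary, followed by the blocks with $A\ni i$. Its length is $d=\lceil\log_2l\rceil+l!$. Let $\mathcal F$ consist of all subsets of the sets $\{x_1,\dots,x_l\}$. Distinct assignments give distinct sets, so $\log|\mathcal F|\gtrsim d\log l$.

To extend a member of size $k-1$, one chooses a new index and the $l!/k$ bits not yet determined. All degrees are thus at most $l\,2^{l!/k}$, and
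$$k+\xi_{\mathcal G}(S)\le k+k\log(l/k)+l!\le2l+l!\le3d.\qquad∎$$

*Proof of Theorem 3.* Let $q^{(j)}$ be the rule of Lemma 2 for $\mathcal F^{(j)}$, with $q^{(j)}_\emptyset:=0$. For each $A\subseteq\mathcal X_0$, the rule
$$q^{j,A}_O:=\max\{q^{(j)}_{O\cap A},\ \mathbf 1_O,\ 1/M\}$$
has total mass at most $7|O|$. Give $(j,A)$ the prior weight $w_j2^{-M}$.

For $m\in I$, let $f_m$ be the average of the functions $q^{j,A}_{O_{m-1}}$, with weights proportional to
$$w_j2^{-M}\prod_{i\in I,\ i<m}q^{j,A}_{O_{i-1}}(X_i).$$
It depends only on $X_1,\dots,X_{m-1}$. Take $b:=|I|^{-1}\sum_If_m$, so that $1/M\le b\le1$ and $\gamma\le7D_n$.

Fix $j$ and $S\in\mathcal F^{(j)}$. The product of the $f_m(X_m)$ telescopes to a prior average. Keeping only the sets $A$ that agree with $S$ on $O_n$, we get
$$\prod_If_m(X_m)\ge w_j2^{-D_n}\prod_Iq^{j,S}_{O_{m-1}}(X_m).$$
By (5) with $f=b$, convexity and (6),
$$n\,\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu)\le9\,\mathbb ED_n+2\log(1/w_j)+2\max_{I}\mathbb E\,\mathcal C_m,$$
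where $\mathcal C_m$ is the cost of $q^{j,S}$.

Each sequence outside $S$ contributes at most $\log M$ to $\mathcal C_m$. Those in $S$ contribute at most $2\Xi_n(\mathcal F^{(j)})$ in total, unless exactly one draw falls in $S$. In that case it contributes at most $\log M$, and some draw lies outside $S$ because $m\ge2$. Hence
$$\mathbb E\,\mathcal C_m\le2\,\Xi_n(\mathcal F^{(j)})+2n\mu(S^c)\log M.$$
Finally, $\mathbb ED_n\le\Xi_n(\mathcal F^{(j)})+n\mu(S^c)$. ∎

### B.3 Proof of Theorem 4

For integers $1\le r\le d$, we have
$$\max\{2^r,(d(K-1)/r)^r\}\le V_d(r)\le(edK/r)^r,$$
so $\phi(r)/5\le\log V_d(r)\le\phi(r)$. A pair belongs to $\mathcal T_{l,r}$ exactly when its distance is at most $\bar r$. Hence $\Delta=V_d(\bar r)$ and $\log\Delta\asymp\phi(\bar r)$.

*Upper bounds.* Let $S\in\mathcal T_{l,r}$ with $|S|\ge2$. Walking around a spanning tree of the connected subgraph orders $S$ in a cycle of total length at most $2rl$. Therefore $\sum_{x\in S}d_H(x,S\setminus x)\le2rl$. Pad this list of distances with zeros to length $l$. By concavity and monotonicity of $\phi$, the rule (7) satisfies
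$$\mathcal C(S)\le l\phi(2r)\le2l\phi(r).$$
Theorem 1 with $B=\phi(\bar r)$ gives both claims about $\hat\nu^\star$. By Theorem 2, the bound in expectation also implies $\Xi_n(\mathcal T_{l,r})\lesssim l\phi(r)$.

*Lower bounds.* Let $d':=\lceil d/2\rceil$ and $V:=V_{d'}(r)\ge2$, so that $V^2\ge V_d(r)$. Since $l\le K^{d-d'}$, there is a connected set $S_0$ of $\lceil l/2\rceil$ sequences that agree on the last $d'$ coordinates. Let $L$ contain the sequences obtained from a member of $S_0$ by changing between $1$ and $r$ of these coordinates. Then $|L|=\lceil l/2\rceil(V-1)$. Set
$$\mathcal G:=\{S_0\cup A:\ A\subseteq L,\ |A|=\lfloor l/2\rfloor\}.$$
Each member can be connected with at most $\lceil l/2\rceil-1+r\lfloor l/2\rfloor\le r(l-1)$ edges, so $\mathcal G\subseteq\mathcal T_{l,r}$.

Removing a point of $A$ leaves a set of degree at least $|L|-|A|\ge l(V-2)/2$. Since $\max\{1,(V-2)/2\}\ge V/4$,
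$$\Xi_n(\mathcal T_{l,r})\ge l+\lfloor l/2\rfloor\log(V/4)\ge\lfloor l/2\rfloor\log V\gtrsim l\phi(r).$$
Both minimax rates now follow from Theorem 2.

*Equal mass on unseen sequences.* Fix a connected set $S$ of size $l$ and a point $z\in S$. Define $\mu$, $p$, $U$ and $J$ as in Step 1 of the proof of Theorem 2. Then $\hat\nu(J\mid U)\le l/(M-l)$. Lemma 6 with $h\equiv1$ bounds the loss below by $p|J|\log\frac{M-l}l$. It remains to note that $M\ge2l$ and $\mathbb E|J|\ge(l-1)/e$. ∎

### B.4 Proof of Theorem 5

*Part (i).* For the lower bound, apply (9) to the family of all $l$-sets, for which
$$\frac{\xi_*}l=\log_+\frac{M-l+1}l\ge\log\frac M{2l}.$$

For the upper bound, let $F$ be the number of sequences seen exactly once in $n+1$ draws, and let $\eta=(n/(n+1))^n$. Since $\max_y(n+1)y(1-y)^n=\eta$ on $[0,1]$, we have $\mathbb EF\le\eta l$.

If $F\ge1$, then $D_{n+1}\ge\max\{F,2\}$, so $D_{n+1}-1\ge F/2$. The rule (7) therefore has $\mathcal C_{n+1}\le F\log(2M/F)$. The function $y\mapsto y\log(2M/y)$ is concave, and it increases on $[0,2M/e]$, an interval that contains $\eta l$. Theorem 1(i) gives
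$$\mathbb E\,\mathrm{KL}(\mu\mid\hat\nu^\star)\le\frac{3l}n+\frac{\eta l}{n+1}\log\frac{2M}{\eta l}.$$
We conclude with $\eta/(n+1)\le1/(en)$ and $\log(2/\eta)\le e$.

*Part (ii), upper bound.* Differentiation shows that
$$g(\theta)=\max_{a\ge0}\ \log\big(1+e^{-a}(e^{\theta a}-1)\big),$$
with the maximum at $a_\theta:=-\theta^{-1}\log(1-\theta)$. As a maximum of cumulant generating functions, $g$ is convex, and it vanishes at $0$. Hence $\psi(0)=\lim_{\theta\downarrow0}g(\theta)/\theta=1/e$.

Let $\mathsf m:=\mu(O_n^c)$ be the missing mass, and write
$$e^{\theta n\mathsf m}=\prod_x\big(1+(e^{\theta n\mu(x)}-1)\mathbf 1\{x\notin O_n\}\big).$$
Expand the product, and use that a set $A$ is entirely unseen with probability at most $e^{-n\mu(A)}$. This gives $\mathbb Ee^{\theta n\mathsf m}\le e^{lg(\theta)}$.

Let $u:=\lambda+2$. Apply (5) with $f=\max\{\mathbf 1_{O_n},1/M\}$, together with Lemma 5 and Markov's inequality. With probability at least $1-6e^{-u}\ge1-\delta$,
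$$n\,\mathrm{KL}(\mu\mid\hat\nu^\star)\le C(l+u\log u)+\frac{u+lg(\theta)}\theta\log M.$$
The first term is $O(l\log l)=o(l\log M)$. Pass to the limit for fixed $\theta$, and then minimize over $\theta$.

*Part (ii), lower bound.* Let $\beta_\theta:=e^{-(1-\theta)a_\theta-g(\theta)}$. This is the mean of a Bernoulli$(e^{-a_\theta})$ variable after exponential tilting by $\theta a_\theta$. Thus $\beta_\theta>e^{-a_\theta}$, and the binary relative entropy is
$$\mathrm{kl}(\beta_\theta,e^{-a_\theta})=\theta a_\theta\beta_\theta-g(\theta).$$
This expression is continuous in $\theta$ and tends to $0$ as $\theta\downarrow0$. It tends to infinity as $\theta\uparrow1$, because $a_\theta\to\infty$, $\beta_\theta\to1/2$ and $g(\theta)\to\log2$.

If $\tau>0$, choose $\theta$ so that it equals $\tau$, and put $(a,\beta):=(a_\theta,\beta_\theta)$. If $\tau=0$, put $(a,\beta):=(1,1/e)$. In both cases $\psi(\tau)\le a\beta$.

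Fix $\varepsilon\in(0,1)$. Draw a uniform $l$-set $S$ and a uniform $z\in S$. Put mass $p:=(1-\varepsilon)a/n$ on each point of $S\setminus z$ and the rest on $z$, which is eventually possible because $l=o(n)$. Define $U$ and $J$ as before.

In a sample of Poisson size with mean $n/(1-\varepsilon)$, the number of unseen points of $S\setminus z$ is $\mathrm{Bin}(l-1,e^{-a})$. Such a sample has fewer than $n$ draws with probability at most $e^{-c_\varepsilon n}$, for some $c_\varepsilon>0$. Hence
$$\mathbb P\big(|J|\ge(1-\varepsilon)\beta l\big)\ge\mathbb P\big(\mathrm{Bin}(l-1,e^{-a})\ge(1-\varepsilon)\beta l\big)-e^{-c_\varepsilon n}.$$
If $\tau=0$, the right side tends to $1$. If $\tau>0$, Cramér's theorem and $l=o(n)$ show that it is eventually at least $e^{-\tau'l}$ for some $\tau'<\tau$. In both cases it eventually exceeds $2\delta$.

Given $z$ and the sample, $J$ is a uniform subset of $U$ of known size. So $\hat\nu(J\mid U)$ has conditional mean at most $l/(M-l)$, and it is at most $2l/(M-l)$ with conditional probability at least $1/2$. By Lemma 6 with $h\equiv1$, with probability greater than $\delta$,
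$$\mathrm{KL}(\mu\mid\hat\nu)\ge(1-\varepsilon)^2a\beta\,\frac ln\,\log\frac{M-l}{2l}.$$
The logarithm equals $(1+o(1))\log M$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix C. Proofs of Section 4

*Proof of Lemma 3.* Let $\rho:=\hat\mu_b$. As in Lemma 1, the sampler started at $y$ returns the law $x\mapsto P_T(y,x)\rho(x)/\rho_T(y)$. Average over a uniform $y$, and use Jensen's inequality and the symmetry of $P_T$:
$$\frac{\hat\nu(x)}{\rho(x)}=\sum_y\frac{P_T(y,x)}{M\rho_T(y)}\ge\frac1{M\sum_yP_T(y,x)\rho_T(y)}=\frac1{M\,(P_T^2\rho)(x)}.$$
The matrix $P_T^2$ is the uniform kernel with parameter $\alpha_T^2$, so its entries are at most $M^{-1}(1+(K-1)\alpha_T^2)^d$. ∎

*Proof of Theorem 6.* By Lemma 3, on every sample,
$$\mathrm{KL}(\mu\mid\hat\nu)\le\mathrm{KL}(\mu\mid\hat\mu_b)+dK\alpha_T^2\le\mathrm{KL}(\mu\mid\hat\mu_b)+\frac1n.$$
Since $\Xi_n\ge2$, the extra term does not change any rate, and it is negligible in the limits of Theorem 5. The minimax lower bounds hold for all estimators. ∎
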